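# A quasi-polynomial lower bound for graphic and transversal Matroidal Knapsack polyhedra with small weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound is given on the size of linear descriptions of the intersection of a matroid and a knapsack. For every large $n$ we construct a graphic matroid, and also a transversal one, on $n$ elements, together with a knapsack of capacity at most $n$. The matroid polyhedron and the knapsack polyhedron each have an extended formulation with $O(n^2)$ inequalities. Every linear extended formulation of the convex hull of their common independent sets needs $n^{(\log n)^{2/3-o(1)}}$ inequalities, even if an error of a factor $1+1/n$ is allowed.

## 1 Problem statement and definitions

Let $E$ be a set of $n$ elements with non-negative integer weights $a_e$, and let $b$ be a positive integer. We write $\mathcal K$ for the family of subsets of weight at most $b$, $\mathcal M$ for the independent sets of a matroid on $E$, and $\mathcal L=\mathcal M\cap\mathcal K$. The convex hulls of the characteristic vectors $x^B$ of their members are $P_{\mathcal K}$, $P_{\mathcal M}$ and $P_{\mathcal L}$. As usual, $x(B)=\sum_{e\in B}x_e$ and $[k]=\{1,\dots,k\}$.

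An *extended formulation* of a polyhedron is a linear system, possibly with extra variables, that projects onto it. Its *size* is its number of inequalities.

The paper [1] derives cuts for $P_{\mathcal L}$ from $P_{\mathcal M}\cap P_{\mathcal K}$. It does not look for a complete description, because none is known for $P_{\mathcal K}$. We ask how far such cuts can go when that obstacle is removed.

If $b\le n$, dynamic programming gives $P_{\mathcal K}$ an extended formulation of size $O(n^2)$. The same size suffices for $P_{\mathcal M}$ when the matroid is graphic [9] or transversal (by bipartite matching). Theorem 4.3 shows that in both cases $P_{\mathcal L}$ can still require size $n^{(\log n)^{2/3-o(1)}}$. In particular, spanning trees with a budget have no extended formulation of pseudo-polynomial size, although a tree of prescribed weight can be found in pseudo-polynomial time [2].

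Exponential lower bounds are known for knapsacks with exponentially large weights [12, 10], for suitably chosen matroids [15, 10], and for the intersection of *two* partition matroids with one equation [7]. Oracle lower bounds for one matroid and small weights are proved in [3], using paving matroids. None of these covers a graphic matroid with small weights. The best published bound we know that does is $n^{3/2-o(1)}$, which holds for the spanning tree polyhedron itself [11].

The proof has three steps. Section 2 builds valid inequalities and spanning trees whose slack is determined by a matrix and a permutation. Section 3 exhibits such a pair, of positive slack, that a few linear queries cannot distinguish from pairs of zero slack. Section 4 shows that a small formulation would provide such queries.

The rounding in Section 2 is that of Gomory's fractional cut, and masking a residue by short lattice noise is an idea from lattice cryptography [13]. Section 4 adapts the decomposition of rectangles into juntas [5, 8] and the greedy partition of [6] to matrix products and a hidden permutation.

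We use the following published results. Here $\Pi_W$ denotes orthogonal projection onto $W$.

**(F1)** (Yannakakis [18].) Let a polyhedron have an extended formulation of size $N$. Take affine functions that are non-negative on it, and points in it. Then the matrix of values of the functions at the points is a sum of at most $N+1$ non-negative matrices of rank one.

**(F2)** (Reis and Rothvoss [14].) Let $\Lambda$ be a lattice of rank $\rho$, and let $K$ be a symmetric convex body in its span. Then $\Lambda+\mu K$ is the whole span for
$$\mu=O(\ln^3(2\rho))\cdot\max_W\left(\frac{\det \Pi_W\Lambda}{\operatorname{vol}\Pi_WK}\right)^{1/\dim W}.$$
The maximum is over the non-zero subspaces $W$ of the span for which $\Pi_W\Lambda$ is a lattice.

**(F3)** (Thunder [16].) Put $\xi(j)=\zeta(j)\Gamma(j/2)\pi^{-j/2}$, and let $1\le\rho<d$. In a Haar-random lattice of determinant 1 in $\mathbb R^d$, the expected number of primitive sublattices of rank $\rho$ and determinant at most $H$ is
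$$\frac{H^d}{d}\prod_{j=2}^{\rho}\xi(j)\Big/\prod_{j=d-\rho+1}^{d}\xi(j).$$

**(F4)** (Vaaler [17].) Every section of $[-1,1]^k$ by a linear subspace of dimension $\rho$ has volume at least $2^\rho$.

**(F5)** (Edmonds [4].) A matroid on $D$ with rank function $r$ has $q$ disjoint bases if and only if $|D\setminus D'|\ge q(r(D)-r(D'))$ for all $D'\subseteq D$.

## 2 Valid inequalities for a family of Matroidal Knapsack problems

**2.1** The construction depends on one large integer $t$. Asymptotic notation refers to $t\to\infty$ and is uniform in all other data. We put $\lambda=\lceil\ln t\rceil$.

**Assumption 2.2** We fix the following data.

(a) $d=\lceil t^{3/2}\rceil\lambda^{17}$, a prime $p$ with $d^2<p<2d^2$, and $J=\lceil\log_2p\rceil=O(\lambda)$.

(b) $k=(J+1)t\lambda^7$, and *types* $y_1,\dots,y_k\in\mathbb F_p$, among which each of $0,1,2,4,\dots,2^{J-1}$ occurs $t\lambda^7$ times.

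(c) $m=d\lambda^9$, $X=\mathbb F_p^m$, $\nu=|X|=p^m$ and $\omega=e^{2\pi\mathrm i/p}$.

(d) A non-empty set $\Delta\subseteq X$ with $|\Delta|\le\nu^{1/5}$, whose differences of distinct elements are all distinct, and such that
$$\Big|\sum_{h\in\Delta}\omega^{\phi\cdot h}\Big|\le\nu^{-1/12}|\Delta|\qquad\text{for all }\phi\in X\setminus\{0\}.$$

For (d), take $\lfloor\nu^{1/5}\rfloor$ independent uniform points. Two points or two differences coincide with probability $O(\nu^{-1/5})$. By Hoeffding's inequality, the last condition fails with probability at most $\nu\exp(-\Omega(\nu^{1/30}))$.

The next lemma gives a notion of length on $\mathbb F_p^d$. Short vectors can satisfy any $t$ consistent linear equations, while the multiples of one vector stay far apart.

**Lemma 2.3** There are a vector $g\in\mathbb F_p^d$ and a function $\|\cdot\|:\mathbb F_p^d\to\mathbb R_+$, symmetric, subadditive and zero at $0$, such that:

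(a) every coset of every subspace of codimension at most $t$ contains an $h$ with $\|h\|\le1$;

(b) $\|jg\|>2k\lambda^5$ for all $j\in\mathbb F_p\setminus\{0\}$.

**Proof:**

1) Let $\rho\le2t$, so that $d^\rho\le e^d$. For $2\le j\le\rho$ we have $\xi(j)\le e^d$. For $d-\rho<j\le d$, Stirling's formula gives $\xi(j)\ge(c_1\sqrt d)^d$ with an absolute constant $c_1>0$.

Put $c=c_1/e$. With $H=(c\sqrt d)^\rho$, the expectation in (F3) is at most $1/d$. Since $2t<d$, there is a lattice $M\subset\mathbb R^d$ of determinant 1 in which every sublattice of rank $\rho\le2t$ has determinant at least $(c\sqrt d)^\rho$.

In particular, the non-zero vectors of $M$ have length at least $c\sqrt d$. By Minkowski's theorem, a sublattice of any rank $\rho$ then has determinant at least $c^\rho$.

2) Let $M^*$ be the dual lattice, and identify $\mathbb F_p^d$ with $p^{-1}M^*/M^*$. A subspace of codimension at most $t$ has as preimage a lattice $\Lambda$ with
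$$pM\subseteq\Lambda^*\subseteq M,\qquad[\Lambda^*:pM]\le p^t.$$
Let $W$ be as in (F2), of dimension $\rho$. Then $\det\Pi_W\Lambda=1/\det(\Lambda^*\cap W)$. If $\rho\le2t$, we have $\det(\Lambda^*\cap W)\ge(c\sqrt d)^\rho$. If $\rho>2t$, we have
$$\det(\Lambda^*\cap W)\ge p^{\rho-t}c^\rho\ge(cd)^\rho.$$
The unit ball of $W$ has volume at least $\rho^{-\rho/2}$. So (F2) bounds the Euclidean covering radius of all these lattices $\Lambda$ by a single number $R=\Theta(\lambda^3\sqrt{t/d})\le1$.

Define $\|h\|$ as the least Euclidean length of a representative of $h$, divided by $R$. This proves (a).

3) The Voronoi cells of $p^{-1}M^*$ have volume $p^{-d}$ and radius at most $R$. Hence the fraction of $\mathbb F_p^d$ that has a representative of length at most $\sqrt d/10$ is at most the volume of a ball of radius $\sqrt d/9$. This volume is at most $(2\pi e/81)^{d/2}\le2^{-d}$.

Since $p2^{-d}<1$, some $g$ has all its multiples $jg$, $j\ne0$, outside that set. For these,
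$$\|jg\|>\frac{\sqrt d}{10R}=\Omega(t\lambda^{14}),$$
whereas $2k\lambda^5=O(t\lambda^{13})$. □

Call $h\in\mathbb F_p^d$ *labelled* if $\|h-\ell g\|\le\lambda^5$ for some $\ell\in\mathbb F_p$. By (b), this *label* $\ell=\ell(h)$ is unique. Also by (b), labelled vectors satisfy
$$\sum_{i=1}^kh_i=\sum_{i=1}^kh_i'\quad\Longrightarrow\quad\sum_{i=1}^k\ell(h_i)=\sum_{i=1}^k\ell(h_i').\tag{1}$$

**2.4 The instance.** Put $b=(kp)^m$. Since $k\le\sqrt p$, we have $b\le\nu^{3/2}$. For $h\in X$, let $\langle h\rangle$ be the integer whose digits in base $kp$ are the coordinates of $h$, read in $\{0,\dots,p-1\}$. Adding $k$ such integers produces no carries. So $\sum_{i=1}^k\langle h_i\rangle$ is less than $b$ and determines $\sum_{i=1}^k h_i\in X$.

The vertices of the multigraph $G$ are a root, a pendant vertex, and two copies of $X$, whose elements are called *points* and *centres*. Its edges are:

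- a *link* of weight 0 between point $u$ and centre $w$ whenever $u-w\in\Delta$;
- for every point or centre $v$ and every $h\in X$, an edge $e(v,h)$ of weight $\langle h\rangle$ from $v$ to the root;
- for $\sigma=0,\dots,b$, an edge $f_\sigma$ of weight $b-\sigma$ from the pendant vertex to the root.

There are between $2\nu^2$ and $3\nu^2$ edges.

Let $\mathcal M$ be either the graphic matroid of $G$, or the transversal matroid in which a set is independent if its edges can be assigned to distinct ends other than the root. We use two properties that both matroids have. First, the spanning trees of $G$ are independent. Second, the edges whose non-root ends all lie in a vertex set $W$ have rank at most $|W|$.

**2.5 The inequalities.** A *row index* is a pair $\alpha=(\Phi,w)$ with $\Phi\in\mathbb F_p^{d\times m}$ and $w\in X^k$. It is *admissible* if the $k$ sets of points $w_\gamma+\Delta$ are disjoint.

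For admissible $\alpha$ and $\gamma\in[k]$, let $P_\gamma$ be the set of links at the centre $w_\gamma$. Let $T_\gamma$ be the set of edges $e(v,h)$ at the points $v\in w_\gamma+\Delta$. Put $P_0=\emptyset$ and $T_0=\{f_0,\dots,f_b\}$. For $\gamma=0,\dots,k$, the inequalities
$$x(P_\gamma)\le|P_\gamma|,\qquad x(P_\gamma\cup T_\gamma)\le|P_\gamma|+1\tag{2}$$
are valid for $P_{\mathcal M}$. The second is a rank inequality of the kind used in [1]. Let $Q_\alpha(x)$ be the sum of the slacks of all the inequalities (2) and of $\sum a_ex_e\le b$.

We give the edges costs in $\{0,\dots,p-1\}$:

- Links cost 0.
- An edge $e(v,h)\in T_\gamma$ costs $(\ell(\Phi h)-y_\gamma)\bmod p$ if $\Phi h$ is labelled, and $p-1$ otherwise.
- Any other edge $e(v,h)$ costs 0 if $h=0$, and $p-1$ otherwise.
- The edge $f_\sigma$ costs 0 if there are $h_1,\dots,h_k\in X$, with all $\Phi h_i$ labelled, such that $\sum\langle h_i\rangle=\sigma$ and $\sum(\ell(\Phi h_i)-y_i)=-1$ in $\mathbb F_p$. Otherwise it costs $p-1$.

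**Lemma 2.6** For admissible $\alpha$, with these costs $c_e$, the following inequality is valid for $P_{\mathcal L}$:
$$S_\alpha(x):=\sum_ec_ex_e+(p-1)\big(Q_\alpha(x)-1\big)\ge0.\tag{3}$$

**Proof:** Let $B\in\mathcal L$. The inequality is clear if $Q_\alpha(x^B)\ge1$ or if $B$ contains an edge of cost $p-1$.

Otherwise $B$ has weight exactly $b$. It contains exactly one edge $f_\sigma$, and exactly one edge $e(v_\gamma,h_\gamma)$ from each $T_\gamma$ with $\gamma\in[k]$. Each $\Phi h_\gamma$ is labelled, and all the other edges of $B$ have weight and cost 0. Thus $\sum\langle h_\gamma\rangle=\sigma$.

The vectors that witness the cost 0 of $f_\sigma$ have the same total weight, and hence the same sum in $X$. By (1), the cost of $B$ is congruent to $-1$ modulo $p$. It is therefore at least $p-1$. □

We note that
$$0\le S_\alpha(0)=(p-1)(b+2k|\Delta|+k)\le\nu^{3/2+o(1)}.\tag{4}$$

**2.7 The trees.** A *column index* is a pair $\beta=(A,u)$ with $A\in\mathbb F_p^{m\times k}$ and $u\in X^k$. We write $A_i$ for the columns of $A$.

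Let $F_i$ consist of all links at the centres adjacent to the point $u_i$. By Assumption 2.2(d), $F_i$ is a tree. Call $\beta$ *admissible* if $F_1,\dots,F_k$ are vertex-disjoint. For uniform $u$ this fails with probability at most $2k^2|\Delta|^4/\nu=o(1)$.

For admissible $\beta$, let $B_\beta$ consist of:

- the trees $F_i$ and the edges $e(u_i,A_i)$;
- the edge $e(v,0)$ for every point or centre $v$ outside these trees;
- the edge $f_\sigma$ with $\sigma=\sum\langle A_i\rangle$.

Then $B_\beta$ is a spanning tree of weight exactly $b$.

A *pattern* is a pair $z=(Z,\eta)$, where $Z\in\mathbb F_p^{d\times k}$ and $\eta$ is a permutation of $[k]$. The pair $(\alpha,\beta)$ *fits* $z$ if
$$\Phi A=Z\qquad\text{and}\qquad u_i-w_{\eta(i)}\in\Delta\quad\text{for all }i.$$
If all the columns $Z_i$ are labelled, we define the integer
$$\operatorname{val}(z)=\sum_{i=1}^k\big((\ell(Z_i)-y_{\eta(i)})\bmod p\big).$$

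**Lemma 2.8** Let $(\alpha,\beta)$ fit $z$, with $\beta$ admissible and $\operatorname{val}(z)\equiv-1\pmod p$. Then $\alpha$ is admissible and
$$S_\alpha(x^{B_\beta})=\operatorname{val}(z)-(p-1).$$

**Proof:** We have $P_{\eta(i)}\subseteq F_i$, so $\alpha$ is admissible. Moreover $B_\beta\cap T_{\eta(i)}=\{e(u_i,A_i)\}$, so $Q_\alpha(x^{B_\beta})=0$. These $k$ edges have total cost $\operatorname{val}(z)$. The columns of $A$ witness that $f_\sigma$ costs 0, and all the remaining edges cost 0. □

## 3 Patterns of zero slack

Let $U\subseteq\mathbb F_p^k$ and $V\subseteq\mathbb F_p^d$ be subspaces, and let $I\subseteq[k]$. A *cell* of *shape* $(U,V,I)$ is a non-empty set of patterns obtained by prescribing
$$Zx\ \ (x\in U),\qquad v^TZ\ \ (v\in V),\qquad\eta(i)\ \ (i\in I).$$
Its *size* is $\dim U+\dim V+|I|$.

We shall find a pattern of value $2p-1$ that can be changed into one of value $p-1$ inside any cell of size at most $t$. The first lemma deals with $U$.

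**Lemma 3.1** Let $\dim U\le t$. There is a subspace $C\subseteq\mathbb F_p^k$ of codimension at most $t(J+1)$ with the following property. Every $\varepsilon\in C$ can be written modulo $p$ as $\sum_{j=0}^{J-1}2^j\varepsilon^j$, where each $\varepsilon^j\in\mathbb Z^k$ is orthogonal to $U$ modulo $p$ and has entries $O(\lambda^3)$ in absolute value.

**Proof:** The integer vectors orthogonal to $U$ modulo $p$ form a lattice $\Lambda_U$ of determinant at most $p^t$. Among its sublattices of all ranks, choose $\Lambda$ minimizing $2^{-\operatorname{rank}\Lambda}\det\Lambda$. The minimum exists because the squared determinants are positive integers.

Let $\rho$ be the rank of $\Lambda$ and $Y$ its real span. By minimality, $\Lambda=\Lambda_U\cap Y$. Comparison with $\Lambda_U$ gives $2^{-\rho}\le2^{-k}p^t$, so $\rho\ge k-tJ$.

Let $C$ be the reduction of $\Lambda$ modulo $p$. The reduction of $\mathbb Z^k\cap Y$ has dimension $\rho$, and $\Lambda$ has index at most $p^t$ in $\mathbb Z^k\cap Y$. Hence $\dim C\ge\rho-t$.

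For $W$ as in (F2), minimality gives
$$\det\Pi_W\Lambda=\frac{\det\Lambda}{\det(\Lambda\cap W^\perp)}\le2^{\dim W}.$$
Put $K=[-1,1]^k\cap Y$. Since $\Pi_WK\supseteq K\cap W$, (F4) gives $\operatorname{vol}\Pi_WK\ge2^{\dim W}$. By (F2), every point of $Y$ is within $\mu=O(\lambda^3)$ of $\Lambda$ in the maximum norm.

Represent $\varepsilon$ by $q_0\in\Lambda$. After subtracting a vector of $p\Lambda$, we may assume that the entries of $q_0$ have absolute value at most $p\mu$. For $1\le j\le J$, choose $q_j\in\Lambda$ within $\mu$ of $2^{-j}q_0$. Since $2^J\ge p$, we may take $q_J=0$.

The vectors $\varepsilon^j=q_j-2q_{j+1}$ have entries of absolute value at most $3\mu$, and $\sum_{j<J}2^j\varepsilon^j=q_0$. □

The second lemma uses the permutation to reach the subspace $C$.

**Lemma 3.2** Let $C\subseteq\mathbb F_p^k$ have codimension at most $t(J+1)$, and let $|I|\le t$. There is a set $D\subseteq[k]\setminus I$, with $k-|D|=O(t\lambda^6)$, that has the following property. For every $x\in\mathbb F_p^k$ supported on $D$ with $\sum x_i=0$, some permutation $\eta$ fixes all indices outside $D$ and satisfies
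$$(y_{\eta(i)}-y_i-x_i)_{i\in[k]}\in C.$$

**Proof:**

1) Let $H$ be the span of $C^\perp$ and the all-ones vector $\mathbf 1$. Write $H_D$ for its restriction to the coordinates in $D$. Then $r(D)=\dim H_D$ is a matroid rank function.

Start with $D=[k]\setminus I$. While some $D'\subset D$ has $|D\setminus D'|<\lambda^5(r(D)-r(D'))$, replace $D$ by $D'$. This removes at most $\lambda^5\dim H=O(t\lambda^6)$ indices. By (F5), the matroid restricted to the final $D$ has $\lambda^5$ disjoint bases.

Put $\theta=\exp(-1/(16(J+1)^2))$, and let $|\chi|$ denote Hamming weight. Restriction to any of the bases is a bijection from $H_D$ onto $\mathbb F_p^{r(D)}$. Hölder's inequality over the bases therefore gives
$$\sum_{\chi\in H_D\setminus\{0\}}\theta^{|\chi|}\le\big(1+p\,\theta^{\lambda^5}\big)^{r(D)}-1\le\exp(-\Omega(\lambda^3)).\tag{5}$$

2) Let $n_\tau$ be the number of $i\in D$ with $y_i=\tau$, and put $\pi_\tau=n_\tau/|D|$. Each of the $J+1$ types has $\pi_\tau\ge1/(2J+2)$.

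Draw $y_i'$ for $i\in D$ independently with these probabilities. Let $\mathcal E$ be the event that every type $\tau$ is drawn exactly $n_\tau$ times. This is a most likely vector of counts, so
$$\Pr[\mathcal E]\ge(k+1)^{-(J+1)}=\exp(-O(\lambda^2)).\tag{6}$$
On $\mathcal E$, the vector $y'$ is a rearrangement of $(y_i)_{i\in D}$. It suffices to show that, with positive probability, $\mathcal E$ holds and $y'-y-x$, restricted to $D$, is orthogonal to $H_D$. This probability equals
$$\frac1{|H_D|}\sum_{\chi\in H_D}\mathbb E\big[1_{\mathcal E}\,\omega^{\chi\cdot(y'-y-x)}\big].\tag{7}$$
Each constant vector $\chi$ contributes $\Pr[\mathcal E]$ to the sum.

3) For real phases $\varphi=(\varphi_\tau)$ and $c\in\mathbb F_p$, put
$$\psi_\varphi(c)=\sum_\tau\pi_\tau e^{\mathrm i\varphi_\tau}\omega^{c\tau}.$$
Fourier inversion in the counts bounds the term of $\chi$ in (7), in absolute value, by $\max_\varphi\prod_{i\in D}|\psi_\varphi(\chi_i)|$.

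Let $c\ne c'$. By repeated doubling, some type $\tau=2^j$ puts $(c-c')\tau/p$ at distance at least $1/4$ from the integers. Hence, for at least one of $c$ and $c'$, the terms of $\psi_\varphi$ indexed by $0$ and $\tau$ form an angle of at least $\pi/4$. For that one,
$$|\psi_\varphi|^2\le1-2\pi_0\pi_\tau\big(1-\cos(\pi/4)\big)\le\theta^2.$$
So for each $\varphi$, at most one $c$ has $|\psi_\varphi(c)|>\theta$. The term of $\chi$ is thus at most $\sum_c\theta^{|\chi-c\mathbf 1|}$ in absolute value.

The non-constant $\chi$ therefore contribute, in total, at most $p$ times the sum in (5). By (6) this is less than $\Pr[\mathcal E]$. Hence (7) is positive. □

Fix integers $0\le\delta_i\le3p/k$ with $\sum_{i=1}^k\delta_i=2p-1$. Let $z^*=(Z^*,\mathrm{id})$, where $Z_i^*=(y_i+\delta_i)g$. Then $\operatorname{val}(z^*)=2p-1$.

Let $\mathcal Z$ be the set of patterns $(Z,\eta)$ of value $p-1$ for which $Z-Z^*$ has rank at most $J$. Since $m=d\lambda^9$,
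$$|\mathcal Z|\le k!\,p^{J(d+k)}=\nu^{o(1)}.\tag{8}$$

**Lemma 3.3** Every cell of size at most $t$ that contains $z^*$ meets $\mathcal Z$.

**Proof:** Let the shape be $(U,V,I)$. Take $C$ from Lemma 3.1 and $D$ from Lemma 3.2.

Since $\sum_{i\notin D}\delta_i=o(p)$, there are integers $0\le\delta_i'\le\delta_i$ with sum $p-1$ and with $\delta_i'=\delta_i$ outside $D$. Apply Lemma 3.2 to $x=\delta-\delta'$. It gives a permutation $\eta$, fixing $I$ pointwise, such that the vector with entries
$$\varepsilon_i=(y_{\eta(i)}+\delta_i')-(y_i+\delta_i)$$
lies in $C$. Write $\varepsilon=\sum_{j<J}2^j\varepsilon^j$ as in Lemma 3.1.

By Lemma 2.3(a), choose $h_j$ with $\|h_j\|\le1$ and $2^jg+h_j\in V^\perp$. Put
$$Z=Z^*+\sum_{j<J}(2^jg+h_j)(\varepsilon^j)^T.$$
Each added matrix is annihilated by $V$ on the left and by $U$ on the right. So $(Z,\eta)$ lies in the cell. Its columns are
$$Z_i=(y_{\eta(i)}+\delta_i')g+\sum_{j<J}\varepsilon_i^jh_j.$$
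The last sum has length $O(\lambda^4)\le\lambda^5$. Hence $\ell(Z_i)=y_{\eta(i)}+\delta_i'$, and the value of $(Z,\eta)$ is $\sum\delta_i'=p-1$. □

## 4 Extended formulations for $P_{\mathcal L}$

Each pattern $z$ defines a measure on the $\nu^{d+3k}$ pairs $(\alpha,\beta)$, admissible or not:
$$\mu_z(\alpha,\beta)=\nu^{-(d+3k)}\,p^{dk}\,1[\Phi A=Z]\prod_{i=1}^k\frac{\nu}{|\Delta|}1[u_i-w_{\eta(i)}\in\Delta].$$
It is supported on the pairs that fit $z$. We show that the measure of any product set $\mathcal A\times\mathcal B$, as a function of $z$, is close to a non-negative combination of small cells.

A *node* is a triple $(\Omega,\mathcal A,\mathcal B)$. Here $\Omega$ is a cell with a specified shape $(U,V,I)$, and $\mathcal A$ and $\mathcal B$ are non-empty sets of row and column indices. We require that:

- on $\mathcal A$, the vectors $\Phi^Tv$ for $v\in V$ and $w_{\eta(i)}$ for $i\in I$ are constant;
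- on $\mathcal B$, the vectors $Ax$ for $x\in U$ and $u_i$ for $i\in I$ are constant;
- on $\Omega\times\mathcal A\times\mathcal B$, we have $(\Phi A-Z)x=0$, $v^T(\Phi A-Z)=0$ and $u_i-w_{\eta(i)}\in\Delta$ for all these $x$, $v$ and $i$.

The size of a node is that of its cell.

A *test* at the node is a map into $X^q$, with $q=\rho+|S|\ge1$, of one of two kinds:

- on column indices, $\beta\mapsto(Ax_1,\dots,Ax_\rho,(u_i)_{i\in S})$, where the $x_j$ are independent modulo $U$ and $S\subseteq[k]\setminus I$;
- on row indices, $\alpha\mapsto(\Phi^Tv_1,\dots,\Phi^Tv_\rho,(w_\gamma)_{\gamma\in S})$, where the $v_j$ are independent modulo $V$ and $S\subseteq[k]\setminus\eta(I)$.

We call $q$ the length of the test. Put $\kappa=\nu^{1/24}$. A set of indices is *spread* if no test of any length $q$ is constant on more than a fraction $(\kappa/\nu)^q$ of it.

**Lemma 4.1** Let $(\Omega,\mathcal A,\mathcal B)$ be a node in which $\mathcal A$ and $\mathcal B$ are spread. There is a number $c>0$ such that $\mu_z(\mathcal A\times\mathcal B)=(1+o(1))c$ for all $z\in\Omega$.

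**Proof:** Choose complements $U'$ of $U$ and $V'$ of $V$, and put $f=(\nu/|\Delta|)1_\Delta-1$. On the node, $\Phi A=Z$ holds exactly when $v^T(\Phi A-Z)x=0$ for all $v\in V'$ and $x\in U'$. So, up to a factor that does not depend on $z$, $\alpha$ or $\beta$, the number $\mu_z(\alpha,\beta)$ equals
$$\sum_{\Xi\in V'\otimes U'}\ \sum_{S\subseteq[k]\setminus I}\omega^{\langle\Xi,\Phi A-Z\rangle}\prod_{i\in S}f(u_i-w_{\eta(i)}).\tag{9}$$
We average (9) over $\mathcal A\times\mathcal B$. The term with $\Xi=0$ and $S=\emptyset$ gives 1.

For any other term, write $\Xi=\sum_{j=1}^\rho v_jx_j^T$ with $\rho=\operatorname{rank}\Xi$, and put $q=\rho+|S|$. Then
$$\langle\Xi,\Phi A\rangle=\sum_j(\Phi^Tv_j)\cdot(Ax_j).$$
Up to a phase, the average of the term is therefore a bilinear form applied to the distributions of two tests of length $q$. Its matrix is the tensor product of $\rho$ copies of $(\omega^{\phi\cdot h})_{\phi,h\in X}$ and $|S|$ copies of $(f(u-w))_{w,u\in X}$.

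The first of these matrices has spectral norm $\nu^{1/2}$. The second has spectral norm at most $\nu^{11/12}$, by Assumption 2.2(d). Since the sets are spread, each distribution has Euclidean norm at most $(\kappa/\nu)^{q/2}$. The average is thus at most $\nu^{11q/12}(\kappa/\nu)^q=\nu^{-q/24}$ in absolute value.

At most $(p^{d+k}+k)^q$ terms have a given $q$, and $p^{d+k}+k=\nu^{o(1)}$. So the terms with $q\ge1$ sum to $o(1)$. □

Apply this calculation to the sets of all indices, with shape $(0,0,\emptyset)$. It shows that every $\mu_z$ has total mass $1+o(1)$. The marginal of $u$ is uniform, so the pairs with admissible $\beta$ also have mass $1+o(1)$.

**Lemma 4.2** Let $\mathcal A$ and $\mathcal B$ be any sets of row and column indices. There is a non-negative combination $\Psi$ of indicators of cells of size at most $t$ such that, for every pattern $z$,
$$\tfrac12\Psi(z)\le\mu_z(\mathcal A\times\mathcal B)\le2\Psi(z)+\nu^{-t/50}.$$

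**Proof:** We may assume that both sets are non-empty. We build a finite tree of nodes. Its root consists of the set of all patterns, with shape $(0,0,\emptyset)$, and the two given sets. Nodes of size greater than $t$ are not expanded.

1) Consider a node $(\Omega,\mathcal A,\mathcal B)$ of size at most $t$. While the remainder of $\mathcal B$ is not spread, remove from it a fibre of a test that is too large. This gives parts $\mathcal B_1,\mathcal B_2,\dots$, with tests of lengths $q_1,q_2,\dots$, and a remainder $\mathcal B_0$ that is spread or empty.

The part $\mathcal B_l$ is more than a fraction $(\kappa/\nu)^{q_l}$ of the set from which it was removed. Hence
$$\sum_{l\ge1}(\kappa/\nu)^{q_l}\le1+\tfrac12+\dots+\tfrac1{|\mathcal B|}\le1+\ln|\mathcal B|=\nu^{o(1)}.\tag{10}$$
Partition $\mathcal A$ in the same way. Then $\mathcal A\times\mathcal B$ is the disjoint union of the *core* $\mathcal A_0\times\mathcal B_0$ and the sets $\mathcal A\times\mathcal B_l$ and $\mathcal A_l\times\mathcal B_0$ with $l\ge1$.

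2) Let $\mathcal B_l$ have the test $(x_1,\dots,x_\rho,S)$. Split $\Omega$ into cells $\Omega'$ according to the values $Zx_j$ and $\eta(i)$, $i\in S$. For each $\Omega'$, and each choice of $w_{\eta(i)}\in u_i-\Delta$ for $i\in S$, form a child $(\Omega',\mathcal A',\mathcal B_l)$. Here $\mathcal A'$ consists of the members of $\mathcal A$ that have the chosen $w_{\eta(i)}$ and satisfy $\Phi(Ax_j)=Zx_j$ for all $j$.

Symmetrically, let $\mathcal A_l$ have the test $(v_1,\dots,v_\rho,S)$. Split $\Omega$ according to $v_j^TZ$ and $\eta^{-1}(\gamma)$, $\gamma\in S$. Restrict $\mathcal B_0$ by choosing $u_{\eta^{-1}(\gamma)}\in w_\gamma+\Delta$ and requiring $(v_j^T\Phi)A=v_j^TZ$.

Children with an empty set are discarded. The others are nodes, and their size exceeds that of the parent by the length of the test.

Fix $z\in\Omega$. Each part other than the core yields at most $|\Delta|^{|S|}$ children whose cell contains $z$. Every pair in that part that fits $z$ lies in exactly one of them.

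3) By induction, the $\mu_z$-mass of the root is the sum of two quantities, both taken over nodes whose cell contains $z$. The first is the mass of the cores of the expanded nodes. By Lemma 4.1 it equals $(1+o(1))\Psi(z)$ for a combination $\Psi$ of the required kind.

The second is the mass of the nodes of size greater than $t$. To bound it, give a node of size $s$ and shape $(U,V,I)$ the weight
$$(\sqrt\kappa/\nu)^s\,|\Delta|^{-|I|}.$$
By (10) and its analogue for $\mathcal A$, the children whose cell contains $z$ have total weight at most $\kappa^{-1/2}\nu^{o(1)}\le1$ times the weight of their parent. So the unexpanded nodes whose cell contains $z$ have total weight at most 1.

Dropping the factor $1[\Phi A=Z]$ from $\mu_z$ shows that the mass of such a node is at most
$$p^{dk}\,\nu^{-\dim U-\dim V}(\nu|\Delta|)^{-|I|}.$$
This is $p^{dk}\kappa^{-s/2}$ times its weight. Since $dk/m=O(t/\lambda)$, the second quantity is at most $p^{dk}\nu^{-t/48}\le\nu^{-t/50}$. □

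We can now prove the lower bound.

**Theorem 4.3** For every sufficiently large $n$ there are a connected multigraph $G$ with $n$ edges, a capacity $b\le n$, and integer weights $0\le a_e\le b$ with the following property. Let $\mathcal M$ be the graphic matroid of $G$, or the transversal matroid of 2.4. Let $R$ be any polyhedron that contains the characteristic vectors of the spanning trees of weight exactly $b$, and satisfies
$$R\subseteq(1+1/n)P_{\mathcal L}.$$
Then every extended formulation of $R$ has size at least $n^{(\log n)^{2/3-o(1)}}$. In particular this holds for $R=P_{\mathcal L}$.

**Proof:** We have $\ln\nu=\Theta(t^{3/2}\lambda^{27})$. Take the largest $t$ with $3\nu^2\le n$. Then $\ln\nu=\Theta(\ln n)$ and $t=(\log n)^{2/3-o(1)}$. Use the instance of 2.4, padded to $n$ edges with loops at the root of weight and cost 0.

It suffices to rule out a formulation of size $N\le\nu^{t/60}$. Suppose that there is one.

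By Lemma 2.6, the affine function $S_\alpha(x)+S_\alpha(0)/n$ is non-negative on $(1+1/n)P_{\mathcal L}$, and hence on $R$. Define
$$\widetilde S(\alpha,\beta)=S_\alpha(x^{B_\beta})+S_\alpha(0)/n$$
when both indices are admissible, and $\widetilde S(\alpha,\beta)=0$ otherwise. By (F1), $\widetilde S$ is a sum of at most $N+1$ non-negative matrices of rank one. A spanning tree costs at most $p(2\nu+1)$, so by (4) all entries are at most $\nu^2$.

Decompose each of the two factors of a rank-one term into its level sets. This writes $\widetilde S$ as a non-negative combination of indicators of product sets, with total coefficient at most $(N+1)\nu^2$.

Put $\overline S(z)=\sum_{\alpha,\beta}\mu_z(\alpha,\beta)\widetilde S(\alpha,\beta)$. Since $(N+1)\nu^{2-t/50}=o(1)$, Lemma 4.2 gives a non-negative combination $\Psi$ of cells of size at most $t$ with
$$\tfrac12\Psi(z)\le\overline S(z)\le2\Psi(z)+o(1)\qquad\text{for all }z.\tag{11}$$

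By Lemma 2.8, $\overline S(z^*)\ge(1-o(1))p$. So (11) gives $\Psi(z^*)\ge1$.

For $z\in\mathcal Z$, Lemma 2.8 and (4) give $\overline S(z)\le\nu^{-1/2+o(1)}$. By Lemma 3.3, every cell that contributes to $\Psi(z^*)$ also contributes to $\Psi(z)$ for some $z\in\mathcal Z$. With (8) and (11) we obtain
$$1\le\Psi(z^*)\le\sum_{z\in\mathcal Z}\Psi(z)\le2|\mathcal Z|\,\nu^{-1/2+o(1)}=o(1).$$
This is a contradiction. □

## 5 Consequences for cuts

The theorem limits every extension of the family of cuts in [1], including families that are represented compactly with extra variables.

**Corollary 5.1** For the instances of Theorem 4.3, each of the following requires $n^{(\log n)^{2/3-o(1)}}$ inequalities:

(a) any linear system, with or without extra variables, that is valid for $P_{\mathcal L}$ and cuts $P_{\mathcal M}\cap P_{\mathcal K}$ down to a subset of $(1+1/n)P_{\mathcal L}$;

(b) any extended formulation of the convex hull of the spanning trees of $G$ of weight at most $b$, or of those of weight exactly $b$.

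**Proof:** For (a), add the formulations of $P_{\mathcal M}$ and $P_{\mathcal K}$, which have size $O(n^2)$, and apply Theorem 4.3. In (b), both polyhedra satisfy the hypothesis on $R$. □

We prove no matching upper bound. We do not know whether every graphic or transversal Matroidal Knapsack polyhedron with $b\le n$ has an extended formulation of size $n^{(\log n)^{O(1)}}$.
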